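# Three Symmetric Layers Backpropagate Any Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The TinT construction of Panigrahi et al. (2023) backpropagates through normalization and activation layers by taking a finite difference of forward calls. This rule requires a symmetric Jacobian, which self-attention does not have. We ask how many layers with symmetric Jacobians must be stacked, under one skip connection, to replace an arbitrary layer on $\mathbb R^D$. We show that three layers of the same width approximate any smooth layer uniformly, together with its Jacobian, in every dimension. More generally, matching $m$ derivatives with $r$ spare coordinates takes $\Theta(\min\{m+1,\lceil D/(r+1)\rceil\})$ layers. Computing every analytic layer without error takes exactly $\lceil D/(r+1)\rceil$. The depth needed for approximate backpropagation is therefore independent of the dimension, while the depth needed for exact backpropagation at the same width is linear in it.

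## 1 Introduction

A transformer that fine-tunes an internal model during inference has to express a backward pass using forward operations. Panigrahi et al. (2023) give an economical way to do this. Given a layer $g$ with Jacobian $Jg$ and an incoming gradient $v$, their simulator TinT computes

$$\frac{g(x+\epsilon v)-g(x)}{\epsilon}=Jg(x)\,v+O(\epsilon). \tag{1}$$

Backpropagation needs $Jg(x)^\top v$, so the rule is correct precisely when $Jg$ is symmetric. We call such a layer *symmetric*. A footnote in that paper observes that general linear and attention layers are excluded. TinT handles them with separate modules and discards part of the attention gradient.

The rule does extend to a *composition* of symmetric layers, by applying it to each factor in reverse order. For linear layers this removes the restriction, since every square matrix is a product of two symmetric matrices (Frobenius, 1910). For nonlinear layers the outlook seems worse. A symmetric layer is locally the gradient of one scalar function, while a general layer consists of $D$ scalar functions, which suggests that $D$ factors are needed.

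We show that this count is right for exact computation and wrong for approximation. Let $k_m(D,r)$ be the least depth at which symmetric layers of width $D+r$ approximate every smooth layer together with its first $m$ derivatives (Definition 2.2).

> **Three symmetric layers reproduce the forward and backward pass of any layer.**
>
> **Theorem 1.1.** Let $D\ge2$. For every smooth $F:[-1,1]^D\to\mathbb R^D$ and $\delta>0$, there are $\varepsilon>0$ and symmetric layers $g_1,g_2,g_3$ on $\mathbb R^D$ such that
> $$\frac{g_3\circ g_2\circ g_1(x)-x}{\varepsilon}$$
> and its Jacobian are uniformly within $\delta$ of $F$ and $JF$. Moreover, for all $m,r\ge0$,
> $$\frac14\min\Big\{m+1,\frac D{r+1}\Big\}\;\le\;k_m(D,r)\;\le\;\min\Big\{2m+3,\Big\lceil\frac D{r+1}\Big\rceil\Big\}.$$

The theorem follows from Theorems 3.1, 4.1 and 5.1. We proceed as follows.

1. Section 2 defines the networks and the notion of approximation.
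2. Section 3 uses oscillating coordinatewise maps to make the depth independent of $D$.
3. Section 4 treats exact computation and gives a nonlinear version of Frobenius's theorem.
4. Section 5 gives the lower bounds.

The main text explains the ideas, and the appendix contains complete proofs.

## 2 Design Considerations

Throughout, $D\ge2$ and $K=[-1,1]^D$. Smooth and analytic maps on $K$ are understood to be defined on a neighborhood of $K$. The norm $\|\cdot\|_m$ is the supremum on $K$ of all derivatives of order at most $m$. For a sequence-to-sequence layer such as self-attention, $D$ counts the coordinates of all tokens.

### 2.1 Network structure

**Definition 2.1 (Symmetric stack).** A *symmetric layer* is a smooth map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ whose Jacobian is symmetric everywhere. A *$(k,r)$-stack* is a map into $\mathbb R^D$ of the form

$$x\mapsto W\,g_k\circ\cdots\circ g_1(x,0)+W'x,$$

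where the $g_j$ are symmetric layers on $\mathbb R^{D+r}$, and $W,W'$ are matrices.

**Why track the width?** With $D$ spare coordinates the problem is trivial. The gradient of $(x,t)\mapsto t\cdot F(x)$ at $t=0$ is $(0,F(x))$, so one layer suffices. The question is what can be done without doubling the width.

### 2.2 Accuracy of the backward pass

Two uniformly close maps can have very different Jacobians. A replacement layer that is to be backpropagated must therefore match at least one derivative.

**Definition 2.2.** $k_m(D,r)$ is the least $k$ for which every smooth $F:K\to\mathbb R^D$ is a $\|\cdot\|_m$-limit of $(k,r)$-stacks.

The case $m=1$ corresponds to backpropagation. The case $m=2$ corresponds to differentiating through a gradient step.

## 3 Efficient Approximation

**Theorem 3.1.** Let $k=2m+3$, or let $m=1$ and $k=3$. For every smooth $F:K\to\mathbb R^D$ and $\delta>0$, the following hold.

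**(a)** There are symmetric layers $g_j$ and coordinatewise increasing diffeomorphisms $\sigma_j$ of $\mathbb R^D$ with
$$\Big\|\sum_{j=1}^k g_j\circ\sigma_j-F\Big\|_m<\delta.$$

**(b)** For all small $\varepsilon>0$, there are symmetric layers $g_j$ on $\mathbb R^D$, with positive definite Jacobians, such that
$$\|g_k\circ\cdots\circ g_1-(\mathrm{id}+\varepsilon F)\|_m<\varepsilon\delta.$$

Part (b) is the form used in Theorem 1.1. Part (a) is a parallel version that involves no small step size.

### 3.1 Matching values

For a large frequency $\lambda$, consider the potentials

$$u=-\frac1{2\lambda}\sum_i\sin(2\lambda x_i)F_i(x),\qquad v=\frac2\lambda\sum_i\sin(\lambda x_i)F_i(x).$$

Since $2\cos^2y-\cos2y=1$, we have

$$\partial_lu+\cos(\lambda x_l)\,\partial_lv=F_l+O(1/\lambda)\qquad\text{for every }l.$$

Two potentials thus carry all $D$ components of $F$, each on its own oscillation. The gate $\cos(\lambda x_l)$ involves only the coordinate $x_l$. After a shift that makes it positive, it can be produced by the Jacobian of a coordinatewise map, and such a map is itself symmetric.

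### 3.2 Matching derivatives

**The difficulty:** The error above has amplitude $1/\lambda$ and frequency $\lambda$, so its Jacobian does not tend to zero.

**Correcting the error:** Each error term oscillates in only two coordinates. Cancelling it takes two equations, and the corrections for all pairs of coordinates can be added into the same potentials. The remaining error is smaller by a factor of $\lambda$, and each of its terms oscillates in at most three coordinates. After $m$ rounds the error is small in $\|\cdot\|_m$, and no correction has involved more than $m+1$ equations. This is why the depth depends on $m$ and not on $D$.

**Why three layers?** A product of two positive definite matrices has real eigenvalues. Hence (b) fails for $m=1$ and $k=2$ whenever $JF$ has a non-real eigenvalue.

**Standard modules:** For a smooth non-polynomial activation, one-hidden-layer networks approximate any smooth function, with any finite number of derivatives, on compact sets (Pinkus, 1999). Apply this to the potentials, using an antiderivative of GELU. It follows that the layers in Theorem 1.1 can be taken to be weight-tied MLPs $B^\top\mathrm{diag}(a)\,\mathrm{GELU}(Bx+b)$.

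## 4 Exact Computation

Softmax attention and GELU feed-forward layers are analytic, as is layer normalization with a positive stabilizing constant.

**Theorem 4.1.** Every analytic $F:K\to\mathbb R^D$ equals a $(k,r)$-stack with $k=\lceil D/(r+1)\rceil$.

Each layer supplies $r$ components of $F$ through the spare coordinates and one through its potential. The potential also disturbs the other components, so all layers have to be chosen together. We do this by a contraction argument in a space of analytic functions.

Near a regular point, neither the readout nor the skip connection is needed.

**Theorem 4.2.** Let $D\ge3$, and let $f$ be an analytic map into $\mathbb R^D$, defined near $x_0\in\mathbb R^D$, with $Jf(x_0)$ invertible. Near $x_0$, the map $f$ is a composition of $D$ symmetric layers. If $D\ge5$ and $\det Jf(x_0)>0$, their Jacobians can be taken positive definite.

## 5 Limits of Shallow Stacks

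Let $n_m=\binom{D+m}{m}$. Let $\mathcal T_mF$ be the list of Taylor coefficients of $F$ at $0$ of degrees $2,\dots,m$.

**Theorem 5.1.** Let $m\ge2$ and suppose that

$$k\Big(\frac{r+1}{D}+\frac1{m+1}\Big)<1-\frac{2D+r+1}{n_m}. \tag{2}$$

Then there is a nonzero polynomial $Q$ such that $Q(\mathcal T_mF)=0$ for every $(k,r)$-stack $F$ defined near $0$. This has three consequences.

**(a)** $k_m(D,r)\ge\frac14\min\{m+1,D/(r+1)\}$ for all $m,r\ge0$.

**(b)** For fixed $m\ge2$ and $r$, we have $k_m(D,r)\ge m+1$ once $D$ is large.

**(c)** Let $k(r+1)<D$ and $m=2D^2$. For almost every choice of weights, a GELU feed-forward layer with at least $n_m$ hidden units is not a $\|\cdot\|_m$-limit of $(k,r)$-stacks.

Part (c) shows that the depth in Theorem 4.1 is optimal for every $D$ and $r$. The depth in Theorem 4.2 is also optimal, because $Q$ does not involve the linear part of the map.

## 6 Related Work

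**Backpropagation by forward calls:** Rule (1) and the observation about its scope are due to Panigrahi et al. (2023). Equilibrium propagation (Scellier & Bengio, 2017) also obtains gradients from a finite difference in a system derived from a potential. Saremi (2019) and Chaudhari et al. (2024) study networks that represent a single gradient field. Our targets are arbitrary vector fields.

**Factorization into gradient maps:** The linear results are Frobenius's theorem and the theorem of Ballantine (1968) that a real matrix with positive determinant is a product of five positive definite matrices. Compositions of two nonlinear gradient maps appear as the fluxes of conservation laws that admit an entropy (Godunov, 1961).

The closest work is by Abdelgalil & Georgiou (2026a; 2026b). They write any vector field on a closed manifold using at most $3N$ brackets of gradient fields, where $N$ is the immersion dimension. They also factor every diffeomorphism near the identity into a number of optimal transport maps that depends only on $N$. Their results are exact and hold for smooth maps on closed manifolds, a setting we do not cover. On a cube, Theorem 3.1 removes the dependence on dimension at the cost of an arbitrarily small relative error. For analytic maps, Section 4 determines the optimal number of factors.

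**Techniques:** Alberti (1991) showed that any Borel vector field agrees with a gradient outside a set of small measure. That result does not give uniform approximation. Our use of oscillations follows the spirit of Nash (1954), and our correctors are a two-scale expansion as in Bensoussan et al. (1978). The analytic norms come from the majorant method (Lax, 1953; Wagschal, 1979). Counting Taylor coefficients to rule out superpositions goes back to Hilbert's discussion of his thirteenth problem.

## 7 Discussion

The symmetry required by TinT's finite-difference rule costs only a constant factor in depth, and nothing in width, if a small error in values and Jacobians is acceptable. Each further derivative costs a bounded number of layers, until the exact threshold $\lceil D/(r+1)\rceil$ is reached.

These results concern expressivity. The potentials are built from $F$ and its derivatives, and we do not bound their parameter counts or the numerical precision they need. We therefore do not claim a smaller simulator than TinT.

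Three questions remain open. The first is whether two layers with indefinite Jacobians or a general readout suffice for $m=1$. The second is where $k_m$ lies between $m+1$ and $2m+3$ when $D$ is large. The third is whether Theorem 4.1 holds for all smooth layers.

---

# Appendix

Appendix A proves Theorem 3.1. Appendix B develops the contraction argument and proves Theorem 4.1, and Appendix C uses the same argument for Theorem 4.2. Appendix D proves the lower bounds.

## A Approximation

### A.1 Correctors

"Periodic" means smooth and $2\pi$-periodic in each variable. We write $\langle\cdot\rangle_l$ for the average over $y_l$, and $\langle\cdot\rangle$ for the average of a function of one variable.

**Lemma A.1.** Let $k=2m+3$, or let $m=1$ and $k=3$. There are periodic curves $c_1,\dots,c_D:\mathbb R\to(0,\infty)^k$ with the following property. For every index $i$ and every periodic $q:\mathbb R\to\mathbb R$, there are periodic maps $N_\alpha:\mathbb R^D\to\mathbb R^k$, indexed by $|\alpha|\le m$, such that for all $l$,

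$$c_l(y_l)\cdot\partial_lN_0=\delta_{il}\,q(y_i),\qquad c_l(y_l)\cdot\partial_lN_\alpha=-c_l(y_l)\cdot N_{\alpha-e_l}\quad(\alpha\ne0). \tag{3}$$

Here $N_{\alpha-e_l}=0$ when $\alpha_l=0$.

*Proof.* It suffices to find curves whose first coordinate is $1$. Indeed, let $T$ add a large multiple of the first coordinate to each of the others. Then $Tc_l$ is positive, and $Tc_l$ and $T^{-\top}N_\alpha$ still satisfy (3).

For any periodic function $\gamma$, the functions

$$V=2\sin(y_l)\langle \gamma\rangle_l,\qquad U=\int_0^{y_l}\big(\gamma-2\cos^2(y_l)\langle \gamma\rangle_l\big)\,dy_l \tag{4}$$

are periodic and satisfy $\partial_lU+\cos(y_l)\,\partial_lV=\gamma$.

**The case $k=2m+3$.** Put

$$a_l=(1,l,\dots,l^m),\qquad b_l=(1,l,\dots,l^{m+1}),\qquad c_l(y)=(a_l,\ b_l\cos y).$$

We construct $N_\alpha$ by induction on $|\alpha|$, so that it depends only on the variables in $S=\{i\}\cup\operatorname{supp}\alpha$. For $l\notin S$, both sides of (3) then vanish.

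For $l\in S$, the right side of (3) is a known periodic function of the variables in $S$. Apply (4) to it, obtaining $U_l$ and $V_l$. Since $|S|\le m+1$, the Vandermonde vectors $(a_l)_{l\in S}$ are independent, and so are $(b_l)_{l\in S}$. Taking fixed linear combinations of the $U_l$ and $V_l$, we obtain $N_\alpha=(u,v)$ with $a_l\cdot u=U_l$ and $b_l\cdot v=V_l$ for all $l\in S$. This solves (3).

**The case $m=1$, $k=3$.** Put $a_l=(1,l)$ and $c_l(y)=(a_l,\cos y)$. Define

$$v_0(y)=2\langle q\rangle\sin y+2\langle q\cos\rangle\sin2y,\qquad \zeta(y)=q(y)-v_0'(y)\cos y.$$

Direct computation gives $\langle\zeta\rangle=\langle\zeta\cos\rangle=0$. Hence $u_0(y)=\int_0^y\zeta$ and $u_1(y)=\int_0^y\zeta\cos$ are periodic. The map $N_0=(u_0(y_i),0,v_0(y_i))$ solves the first equation of (3).

For $\alpha=e_i$, only the equation with $l=i$ is nontrivial. It is solved by $(U,0,V)$, with $U,V$ from (4).

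For $\alpha=e_l$ with $l\ne i$, we need a map $N=(u,v)$ depending on $y_i,y_l$ such that

$$c_l\cdot\partial_lN=-u_0(y_i)-\cos(y_l)v_0(y_i),\qquad c_i\cdot\partial_iN=0.$$

Take $v=-2\sin(y_l)u_0(y_i)$. Since $a_l,a_i$ form a basis of $\mathbb R^2$, we may define $u$ by

$$a_l\cdot u=\tfrac12\sin(2y_l)u_0(y_i)-\sin(y_l)v_0(y_i),\qquad a_i\cdot u=2\sin(y_l)u_1(y_i).$$

Differentiation verifies both equations. ∎

**Lemma A.2.** Let $s_1,\dots,s_D$ be positive periodic functions of one variable, and let $F$ be smooth and compactly supported. For each $\lambda\ge1$ there is a smooth, compactly supported $\chi:\mathbb R^D\to\mathbb R^k$ with

$$\big\|s_l(\lambda x_l)\,c_l(\lambda x_l)\cdot\partial_l\chi-F_l\big\|_m=O(1/\lambda)\qquad\text{for all }l.$$

*Proof.* Let $N^i_\alpha$ be given by Lemma A.1 with $q=1/s_i$, and set

$$\chi(x)=\sum_{i}\sum_{|\alpha|\le m}\lambda^{-|\alpha|-1}N^i_\alpha(\lambda x)\,\partial^\alpha F_i(x).$$

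Consider $c_l\cdot\partial_l\chi$. For $|\alpha|\le m$, the coefficient of $\partial^\alpha F_i$ is $\lambda^{-|\alpha|}c_l\cdot(\partial_lN^i_\alpha+N^i_{\alpha-e_l})$. By (3), this is $\delta_{il}/s_i$ for $\alpha=0$ and zero otherwise. The error is therefore

$$\lambda^{-m-1}\sum_i\sum_{|\alpha|=m}(s_l\,c_l\cdot N^i_\alpha)(\lambda x)\,\partial^{\alpha+e_l}F_i(x).$$

Each derivative costs at most a factor $O(\lambda)$, which proves the bound. ∎

### A.2 Proof of Theorem 3.1

Multiplying by a cutoff, we may assume that $F$ is compactly supported. Write $c_{lj}$ for the $j$th entry of $c_l$. We use the identity

$$\nabla(\chi_j\circ\sigma^{-1})\circ\sigma=(J\sigma)^{-1}\nabla\chi_j,$$

which holds for every coordinatewise diffeomorphism $\sigma$.

**Part (a).** Apply Lemma A.2 with $s_l=1$. Put

$$\sigma_j(x)_l=\int_0^{x_l}\frac{dt}{c_{lj}(\lambda t)},\qquad g_j=\nabla(\chi_j\circ\sigma_j^{-1}).$$

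The $l$th component of $\sum_jg_j\circ\sigma_j$ is $c_l(\lambda x_l)\cdot\partial_l\chi$. Now take $\lambda$ large.

**Part (b).** Apply Lemma A.2 with $s_l=\prod_jc_{lj}^{(-1)^j}$, and fix $\lambda$ so that the error is below $\delta/2$. Define positive periodic functions by

$$p_{l0}=1,\qquad p_{lj}=\frac1{s_l\,c_{lj}\,p_{l,j-1}}.$$

Since $k$ is odd, our choice of $s_l$ gives $p_{lk}=1$. Let $\sigma_j(x)_l=\int_0^{x_l}p_{lj}(\lambda t)\,dt$, so that $\sigma_0=\sigma_k=\mathrm{id}$. Set

$$g_j=\sigma_j\circ\sigma_{j-1}^{-1}+\varepsilon\nabla(\chi_j\circ\sigma_{j-1}^{-1}).$$

The first term has a diagonal Jacobian that is bounded below by a positive constant. The second is a compactly supported gradient. So $Jg_j$ is symmetric, and it is positive definite for small $\varepsilon$.

The composition $\Phi_\varepsilon=g_k\circ\cdots\circ g_1$ is smooth in $(\varepsilon,x)$, and $\Phi_0=\mathrm{id}$. At $\varepsilon=0$, the layers after the $j$th compose to $\sigma_j^{-1}$. The chain rule therefore gives

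$$\partial_\varepsilon\Phi_\varepsilon\big|_{\varepsilon=0}=\sum_j(J\sigma_j)^{-1}(J\sigma_{j-1})^{-1}\nabla\chi_j.$$

The $l$th component of this sum is $s_l(\lambda x_l)\,c_l(\lambda x_l)\cdot\partial_l\chi$. Taylor's theorem now yields

$$\|\Phi_\varepsilon-\mathrm{id}-\varepsilon F\|_m\le\varepsilon\delta/2+O(\varepsilon^2).\qquad∎$$

## B Exact computation

### B.1 Spaces of analytic functions

Fix $0<\rho\le1$, and put

$$\kappa=\frac{\rho}{2D},\qquad \tau(x)=\kappa\sum_i|x_i|,\qquad \mu(t)=\sum_{p\ge0}\frac{(t/\rho)^p}{(p+1)^2}.$$

Define

$$\|u\|_X=\sup_{\alpha}\,\sup_{x\in K}\frac{|\partial^\alpha u(x)|}{\mu^{(|\alpha|)}(\tau(x))},\qquad \|u\|_Y=\|u\|_X+\sum_l\|\partial_lu\|_X,$$

and let $X$ and $Y$ be the corresponding Banach spaces. On $[0,\rho/2]$ we have

$$p!\,\rho^{-p}(p+1)^{-2}\le\mu^{(p)}\le C\,p!\,(4/\rho)^p.$$

Thus elements of $X$ extend analytically to a neighborhood of $K$. Conversely, any given analytic function on $K$ lies in $Y$ when $\rho$ is small enough.

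Let $\mathcal I_iu=\int_0^{x_i}u\,dx_i$, and let $Z_iu$ be $u$ with $x_i$ set to zero.

**Lemma B.1.** Multiplication $X\times X\to X$ is bounded. So are the maps $Z_i:X\to X$, $\mathcal I_i:X\to Y$ and $\partial_l\mathcal I_i:Y\to Y$.

*Proof.* Coefficientwise, $\mu^2\le16\mu$ and $\mu\le4\mu'$. The Leibniz rule gives

$$|\partial^\alpha(uv)|\le\|u\|_X\|v\|_X\,(\mu^2)^{(|\alpha|)}(\tau),$$

which bounds multiplication. The map $Z_i$ is bounded because every $\mu^{(p)}$ is increasing.

For $\alpha\neq0$ we claim that

$$|\partial^\alpha\mathcal I_iu(x)|\le\kappa^{-1}\|u\|_X\,\mu^{(|\alpha|-1)}(\tau(x)).$$

If $\alpha_i>0$, this is immediate. If $\alpha_i=0$, integrate the bound on $\partial^\alpha u$ in $x_i$, using that $\tau$ grows at rate $\kappa$ in $|x_i|$. The claim bounds $\|\partial_l\mathcal I_iu\|_X$. Together with $\mu\le4\mu'$ and $|\mathcal I_iu|\le\|u\|_X\,\mu(\tau)$, it also bounds $\|\mathcal I_iu\|_X$.

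Finally, $\partial_p\partial_l\mathcal I_iu$ equals $\partial_lu$ when $p=i$, and equals $\partial_l\mathcal I_i\partial_pu$ otherwise. This proves the last assertion. ∎

Let $\beta=\sum_{i<l}\beta_{il}\,dx_i\wedge dx_l$ be a closed form. Integrating in one coordinate at a time gives the primitive $\theta\cdot dx$, where

$$\theta_l=\sum_{i<l}\mathcal I_iZ_1\cdots Z_{i-1}\beta_{il}. \tag{5}$$

By Lemma B.1, this operation is bounded from coefficients in $X$ to coefficients in $Y$.

### B.2 From a linear equation to a stack

**Lemma B.2.** Let $G_1,\dots,G_k$ be invertible symmetric $D\times D$ matrices, and let $E_1,\dots,E_k$ be $D\times r$ matrices. Suppose that

$$\sum_j(G_j\nabla\chi_j+E_jw_j)=v \tag{6}$$

has a bounded linear solution operator $v\mapsto(\nabla\chi_j,w_j)_j$ from $Y^D$ to $Y^{(D+r)k}$. Put $M_j(z,t)=(G_j^{-1}(z-E_jt),\,t)$. Fix an invertible matrix $P_0$, and set $P_j=P_{j-1}^{-\top}M_j$.

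Then for every small $h\in Y^D$ there are symmetric layers $g_j$ and a map $w$ such that

$$g_k\circ\cdots\circ g_1\big(P_0(x,0)\big)=P_k\big(x+h(x),\,w(x)\big)\qquad\text{on }K.$$

If $r=0$, the Jacobian of $g_j$ at the points visited tends to $P_jP_{j-1}^{-1}$ as $h\to0$.

*Proof.* **Intermediate activations.** We seek maps $y_j=(x,0)+\eta_j$, with $\eta_j=(\xi_j,w_j)\in Y^{D+r}$, $\eta_0=0$ and $\xi_k=h$, such that every form

$$\omega_j=(M_jy_j)\cdot dy_{j-1}$$

is closed.

The exterior derivative of $(M_j\eta_j)\cdot d\eta_{j-1}$ involves only products of first derivatives, so its coefficients lie in $X$. Let $\theta_j(\eta)\cdot dx$ be its primitive (5). Then $\theta_j$ is a bounded quadratic map into $Y^D$. Since $G_j$ is symmetric, $\omega_j$ differs by a closed form from

$$\big[G_j^{-1}(\xi_j-\xi_{j-1}-E_jw_j)+\theta_j(\eta)\big]\cdot dx. \tag{7}$$

Given $\eta$, solve (6) with $v=h+\sum_jG_j\theta_j(\eta)$, and call the solution $(\nabla\chi_j,w_j')$. Put

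$$\xi_j'=\sum_{i\le j}\big(G_i\nabla\chi_i+E_iw_i'-G_i\theta_i(\eta)\big),$$

so that $\xi_k'=h$. The map $\eta\mapsto(\xi_j',w_j')_j$ is a bounded linear function of $h$ plus a bounded quadratic function of $\eta$. For small $h$, it is a contraction of a ball of radius $O(\|h\|_Y)$. At its fixed point, (7) equals $d\chi_j$. Hence $\omega_j=d\psi_j$ for an analytic function $\psi_j$ on a slightly larger cube.

**Layers.** For small $h$, the map $x\mapsto x+\xi_{j-1}(x)$ has an analytic inverse $x(z)$. Define

$$\varphi_j(z,t)=\psi_j(x)+\big(t-w_{j-1}(x)\big)\cdot w_j(x),\qquad x=x(z).$$

Along $y_{j-1}$ we have $\nabla_t\varphi_j=w_j$, which is the second block of $M_jy_j$. We also have $d(\varphi_j\circ y_{j-1})=\omega_j$. Since $I+J\xi_{j-1}$ is invertible, these two facts give $\nabla\varphi_j\circ y_{j-1}=M_jy_j$.

Thus $g_j=\nabla(\varphi_j\circ P_{j-1}^{-1})$ sends $P_{j-1}y_{j-1}$ to $P_jy_j$, as required. For $r=0$, its Jacobian is $P_j\,Jy_j\,(Jy_{j-1})^{-1}P_{j-1}^{-1}$, which proves the last claim. ∎

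### B.3 Proof of Theorem 4.1

Choose $\rho$ so that $F\in Y^D$. Let $k=\lceil D/(r+1)\rceil$ and $G_j=I+e_je_j^\top$. Since $kr\ge D-k$, we can choose the $E_j$ so that their ranges together span exactly $e_{k+1},\dots,e_D$.

The first $k$ components of (6) then read

$$\partial_i\Big(\chi_i+\sum_j\chi_j\Big)=v_i.$$

They are solved by $\chi=(I+\mathbf 1\mathbf 1^\top)^{-1}(\mathcal I_iv_i)_{i\le k}$. The remaining components are solved algebraically for the $w_j$. By Lemma B.1, this solution operator is bounded.

Apply Lemma B.2 with $P_0=I$ and $h=\varepsilon F$, for small $\varepsilon>0$. The matrices $W=\varepsilon^{-1}[\,I\ \ 0\,]P_k^{-1}$ and $W'=-\varepsilon^{-1}I$ give a stack equal to $F$. ∎

## C Local factorization

Besides Frobenius's theorem, we use a theorem of Sourour (1986). It states that a non-scalar invertible real matrix is a product of two real matrices whose real eigenvalues may be prescribed freely, provided that the product of all of them is the determinant. We also use that a matrix with distinct positive eigenvalues is a product of two positive definite matrices, since

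$$U\Lambda U^{-1}=(UU^\top)(U^{-\top}\Lambda U^{-1}).$$

**Lemma C.1.** Let $D\ge3$ and let $A$ be invertible. There are symmetric matrices $T_j$ with $A=T_1\cdots T_D$, and a vector $\nu$, such that $G_1\nu,\dots,G_D\nu$ are independent, where $G_j=T_j^{(-1)^{D-j+1}}$. If $D\ge5$ and $\det A>0$, the $T_j$ can be taken positive definite.

*Proof.* We first choose $T_1,\dots,T_{D-2}$ so that $C=(T_1\cdots T_{D-2})^{-1}A$ has distinct eigenvalues. Unused factors are set to $I$.

- For $D\ge4$, take $C=\mathrm{diag}(1,\dots,D)$ and apply Frobenius's theorem to $AC^{-1}$.
- In the positive definite case, choose a positive definite $T_1$ such that $T_1^{-1}A$ is non-scalar. Sourour's theorem gives $T_1^{-1}A=C'C$, where both factors have distinct positive eigenvalues. Write $C'=T_2T_3$.
- For $D=3$, neither $A$ nor its adjugate is antisymmetric, because both are invertible. So a generic $3\times2$ matrix $U=[u_1\ u_2]$ has $u_1^\top Au_1\ne0$ and $\det(U^\top AU)\ne0$. For small $s\ne0$, the matrix $U\mathrm{diag}(1,s)U^\top A$ has one zero eigenvalue, one nonzero eigenvalue of order $s$, and one near $u_1^\top Au_1$. Let $T_1^{-1}$ be a small invertible symmetric perturbation of $U\mathrm{diag}(1,s)U^\top$.

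These conditions on $C$ are open. After a perturbation, we may therefore assume that $G_1\nu,\dots,G_{D-2}\nu$ are independent for some $\nu$.

Write $C=TT'$ with symmetric factors, taken positive definite in the positive definite case. Perturb $\nu$ so that $T\nu$ is a cyclic vector of $C$. For a polynomial $p$ of degree less than $D$ that is close to $1$, set

$$T_{D-1}=p(C)T,\qquad T_D=T_{D-1}^{-1}C.$$

Both are symmetric because $CT=TC^\top$, and they are close to $T$ and $T'$. The vector $v=G_{D-1}\nu=p(C)T\nu$ ranges over an open set, and $G_D\nu=C^{-1}v$.

Let $\pi:\mathbb R^D\to\mathbb R^2$ be a linear map whose kernel is spanned by $G_1\nu,\dots,G_{D-2}\nu$. Suppose that $\det[\pi v,\ \pi C^{-1}v]$ vanishes identically in $v$. The two components of $\pi$ are coprime linear forms, so $\pi C^{-1}$ is a scalar multiple of $\pi$. This gives $C$ a repeated eigenvalue, a contradiction. Hence some choice of $p$ makes all $D$ vectors independent. ∎

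*Proof of Theorem 4.2.* Apply Lemma C.1 to $A=Jf(x_0)$, and complete $\nu$ to a basis $\nu,\nu_2,\dots,\nu_D$. For small $t>0$, define

$$R^{-\top}=[\nu\ \ t\nu_2\ \cdots\ t\nu_D],\qquad G_j'=R^{-1}G_jR^{-\top}.$$

We can write $\sum_jG_j'\nabla\chi_j=\sum_iA_i\partial_i\chi$, where $A_i$ has columns $G_j'e_i$. The matrix $A_1$ is invertible, and $A_1^{-1}A_i=O(t)$ for $i\ge2$.

Take $\rho=1$, $r=0$ and $\chi=\mathcal I_1u$. Equation (6) for the $G_j'$ becomes

$$u+\sum_{i\ge2}A_1^{-1}A_i\,\partial_i\mathcal I_1u=A_1^{-1}v.$$

For small $t$, a Neumann series solves it in $Y^D$, by Lemma B.1. So Lemma B.2 applies with $P_0=R$. Taking the inverse transpose of a product of symmetric matrices inverts each factor and keeps their order. It follows that $P_D=T_1\cdots T_DR=AR$.

Now put

$$h_s(z)=(sAR)^{-1}\big(f(x_0+sRz)-f(x_0)\big)-z.$$

As $s\downarrow0$, this tends to zero uniformly on the complex polydisc of radius $4$. By Cauchy's estimates, it tends to zero in $Y^D$. For small $s$, Lemma B.2 gives

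$$f(x)=f(x_0)+s\,g_D\circ\cdots\circ g_1\big((x-x_0)/s\big)$$

near $x_0$. The translations and positive scalings can be absorbed into $g_1$ and $g_D$. Finally, $P_jP_{j-1}^{-1}$ is congruent to $G_j^{-1}$, which gives the positive definite statement. ∎

## D Lower bounds

*Proof of Theorem 5.1.* Consider a stack, and put $y_0=(x,0)$ and $y_j=g_j\circ y_{j-1}$. Near $y_{j-1}(0)$, write $g_j=\nabla\varphi_j$. The list $\mathcal T_mF$ is a polynomial function of $W$ and of the Taylor coefficients of the $\varphi_j$ at these points. It does not depend on $W'$.

Call the stack *regular* if the top $D\times D$ block of every $Jy_j(0)$ is invertible. The determinants of these blocks are polynomials in the same coefficients, and they are nonzero for identity layers. Regular choices of coefficients are therefore dense, and it suffices to find $Q$ vanishing on regular stacks.

Let $\bar y=(\bar z,\bar t)$ be the Taylor polynomial of $y_{j-1}$ of degree $m$. Put $\psi=\varphi_j\circ\bar y$ and $(p,u)=\nabla\varphi_j\circ\bar y$, where $u$ has $r$ components. The map $(p,u)$ agrees with $y_j$ to order $m$, and the chain rule gives

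$$p=(J\bar z)^{-\top}\big(\nabla\psi-(J\bar t)^\top u\big).$$

So the Taylor polynomial of $y_j$ of degree $m$ is a fixed rational function of $\bar y$, of $n_{m+1}$ coefficients of $\psi$, and of $rn_m$ coefficients of $u$.

By induction, the $D(n_m-D-1)$ entries of $\mathcal T_mF$ are fixed rational functions of

$$k(n_{m+1}+rn_m)+D(D+r)$$

variables. Since $n_{m+1}=n_m\big(1+\frac D{m+1}\big)$, inequality (2) says precisely that there are more entries than variables. The entries are then algebraically dependent, which gives $Q$. By continuity, $Q\circ\mathcal T_m$ also vanishes on all $\|\cdot\|_m$-limits of stacks.

**Part (a).** Stacks with $k=0$ are linear, so $k_m\ge1$. This settles the cases $m\le3$ and $r\ge D$. In the remaining cases,

$$n_m\ge\binom{D+4}{4}\ge6D\ge2(2D+r+1),$$

so the right side of (2) is at least $1/2$. If $k<\frac14\min\{m+1,D/(r+1)\}$, the left side is below $1/2$.

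**Part (b).** Let $k\le m$ and $D\to\infty$. The left side of (2) tends to $k/(m+1)<1$, and the right side tends to $1$.

**Part (c).** If $k=0$, let $Q$ be any coordinate. Otherwise $r<D$. The left side of (2) is at most

$$1-\frac1D+\frac{D-1}{2D^2+1}<1-\frac1{2D}.$$

Since $n_m\ge\binom{m+2}2>2D^4$, the right side exceeds $1-\frac3{2D^3}\ge1-\frac1{2D}$. So $Q$ exists.

For $F(x)=A\,\mathrm{GELU}(Bx+b)$, the quantity $Q(\mathcal T_mF)$ is analytic in the weights. It remains to show that it is not identically zero.

Choose $b_0$ at which GELU and its first $m$ derivatives are all nonzero. For $|\alpha|\le m$, the coefficient of $x^\alpha$ in $\mathrm{GELU}(\beta\cdot x+b_0)$ is a nonzero multiple of $\beta^\alpha$. These monomials in $\beta$ are independent. Hence there are $n_m$ hidden units whose Taylor polynomials form a basis of the polynomials of degree at most $m$. Varying $A$ then realizes every value of $\mathcal T_mF$, including one at which $Q\ne0$. ∎
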